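\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\AC}{\mathrm{AC}^0[p]}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\spn}{\mathrm{span}\,}

\begin{document}
\title{Agnostic Learning Guarantees for $\AC$ Under Arbitrary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of learning $\AC$, the class of constant-depth circuits
with counting gates modulo a prime $p$. The known algorithms for this class
choose the points at which they see labels. On noisy labels, their error can
exceed that of the best circuit by a polylogarithmic factor. We show that
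polynomial-size $\AC$ circuits on $n$ variables can be learned from random
examples alone, under every distribution and with arbitrary labels, to error
$\opt+\epsilon$ in time $2^{n-\epsilon^2n/\polylog(n)}\poly(n/\epsilon)$. For
noiseless labels the time is $2^{n-n/\polylog(n)}\poly(1/\epsilon)$. The idea
is to regard a large sample as a covariate shift of the uniform distribution
and to undo the shift by rejection sampling. This calls for a learner that
survives the rejection of almost all its queries, which we construct. With no
rejection, it learns $\AC$ from membership queries under the uniform
distribution to error $\opt+\epsilon$ in quasi-polynomial time, for every
$\epsilon\ge1/\polylog(n)$.
\end{abstract}

\section{Introduction}

\subsection{Problem Setting}
Algorithms that learn Boolean circuits usually work under favorable conditions.
The test points are uniform, the learner may request the label of any point (a
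membership query), and the labels come exactly from a circuit in the class.
Suppose instead that we are handed a log of the inputs and outputs of a faulty
device. The inputs follow an unknown distribution, we cannot run experiments,
and no small circuit explains every entry. On $n$-bit inputs we can still
tabulate the most frequent label of each point, in time about $2^n$. Servedio
and Tan \cite{ST} asked which circuit classes can be learned substantially
faster than this.

The class $\AC$ is a natural test case, since it is at the edge of what is
known to be learnable even under the favorable conditions. The work on it
\cite{CIKK16,CIKK17,ST} leaves two questions open.
\begin{enumerate}
\item Can $\AC$ be learned from random examples, under an arbitrary
distribution, with a superpolynomial saving over $2^n$?
\item Can $\AC$ be learned agnostically, that is, with error close to the error
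$\opt$ of the best circuit? This is open even with membership queries and
uniform test points.
\end{enumerate}
We answer both positively, and one of our algorithms meets both demands at once.

Our approach comes from the study of covariate shift by Pagnoni, Gramatovici
and Liu \cite{PGL}. They compare two ways to handle a target distribution that
is at most $w$ times the source distribution. The first is to learn to accuracy
$\epsilon/w$. The second keeps the accuracy at $\epsilon$: count how often each
point occurs, and use the counts to turn source examples into target examples
by rejection. Counting has a cost comparable to the size of the domain, which
rules it out for polynomial-time learning on $\{0,1\}^n$. That is, however, the
scale of the first question. A sample of $2^{n-s}$ distinct points is a shift
of the uniform distribution with $w=2^s$. A membership query inside the sample
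can be answered, and one outside it can be rejected.

The choice between the two remedies matters here. Running our learner at
accuracy $\epsilon/w$ would put $w^2$ in the exponent of its running time, and
would only allow $s=O(\log n)$. We prove that rejection puts $\log w$ there
instead, which allows $s=n/\polylog(n)$.

Section 2 fixes the models. Section 3 constructs the learner that tolerates
rejection, and Section 4 applies it to arbitrary distributions. Section 5
discusses the limits of the results. Two proofs are deferred to appendices.

\subsection{Related Work}
Lower bounds for $\AC$ rest on approximation by polynomials \cite{Raz,Smo87},
which Smolensky \cite{Smo93} recast in terms of Hilbert functions. Building on
\cite{KS,NieWang}, Srinivasan \cite{Sri} compresses the truth table of an $\AC$
function to a circuit of size $2^{n-n/\polylog(n)}$. That algorithm reads the
whole table and assumes exact labels. Our Lemma 1 belongs to this line of work,
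and its counting step is a form of an inequality in \cite{KeeSud,NieWang}.

For other circuit classes, Karchmer \cite{Kar} gives agnostic learners with
savings over $2^n$, using membership queries and restricted distributions.
Feldman \cite{Fel} removes queries from an agnostic learner by running it on
the empirical distribution. We do the same, but his reduction starts from a
learner that is already distribution-free.

The closest results are due to Carmosino, Impagliazzo, Kabanets and Kolokolova
\cite{CIKK16,CIKK17}, and to Servedio and Tan \cite{ST}, who make the learner
of \cite{CIKK16} distribution-free by storing its errors. The table gives the
best bounds known to us for polynomial size and constant depth $d$. It takes
$\epsilon$ constant.
\begin{center}
\small
\begin{tabular}{l|l|l|l|l|l}
 & Distribution & Queries & Labels & Error & Time\\\hline
\cite{CIKK16} & uniform & yes & exact & $\epsilon$ & $2^{\polylog(n)}$\\
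\cite{CIKK17} & uniform & yes & arbitrary & $\polylog(n)\cdot\opt+\epsilon$ & $2^{\polylog(n)}$\\
Corollary 1 & uniform & yes & arbitrary & $\opt+\epsilon$ & $2^{\polylog(n)}$\\\hline
\cite{ST} & any & yes & exact & $\epsilon$ & $2^{n-n^{\Omega(1/d)}}$\\
Corollary 2 & any & no & arbitrary & $\opt+\epsilon$ & $2^{n-n/\polylog(n)}$
\end{tabular}
\end{center}

From \cite{CIKK16} we take the use of the Nisan--Wigderson generator \cite{NW}
as a learning algorithm. There a distinguisher yields a predictor with tiny
advantage, and amplifying the advantage also amplifies the noise. We replace
the distinguisher with an online predictor that is nearly optimal from the
start. Its greedy layers are modeled on the forest decomposition of Nagamochi
and Ibaraki \cite{NI}.

\section{Preliminaries}

\subsection{Definitions}
Let $\cX=\{0,1\}^n$ with $n\ge2$, and view the labels $0,1$ as elements of
$\F_p$. For a distribution $\cD$ on $\cX\times\{0,1\}$ and $h:\cX\to\F_p$, put
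$error_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. We write $\opt_\cD(r)$ for the
least error of a polynomial over $\F_p$ of degree at most $r$, where $r\ge1$.

\begin{definition}[Agnostic learning \cite{KSS}]
An algorithm agnostically learns a class $\mathcal C$ under $\cD$ if, with
probability at least $2/3$, it outputs a Boolean circuit $h$ with
$$error_\cD(h)\le\min_{h'\in\mathcal C}error_\cD(h')+\epsilon.$$
It has savings $s$ if its running time, including the time to write $h$, is at
most $2^{n-s}\poly(n/\epsilon)$.
\end{definition}

\noindent The circuit $h$ need not belong to $\mathcal C$. Repetition and
validation raise the confidence in the usual way. PAC learning \cite{Val} is
the case where the minimum is zero.

An $\AC$ circuit has constant depth and consists of NOT gates and of AND, OR
and $\mathrm{MOD}_p$ gates of unbounded fan-in. The following is the only fact
about these circuits that we need.

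\begin{proposition}[Razborov \cite{Raz}, Smolensky \cite{Smo87}]
For every $\AC$ circuit with $S$ gates and depth $d$, every distribution on
$\cX$ and every $\eta\in(0,1)$, some polynomial over $\F_p$ of degree at most
$\big((p-1)\lceil\log(S/\eta)\rceil\big)^d$ differs from the circuit with
probability at most $\eta$.
\end{proposition}

\noindent We model rejection sampling from the uniform distribution as follows.

\begin{definition}[Rejection oracle]
A rejection oracle $\cO$ answers a query $x\in\cX$ with a random element of
$\{0,1,\bot\}$. The law of the answer depends only on $x$, and calls are
independent. The acceptance rate is $\alpha=\Pr[\cO(x)\ne\bot]$ for uniform
$x$. The target distribution $\cD_\cO$ is the law of $(x,\cO(x))$ for uniform
$x$, conditioned on $\cO(x)\ne\bot$.
\end{definition}

\noindent A membership oracle is the case $\alpha=1$.

\subsection{Assumptions}
In Section 3 we assume $\alpha\ge1/w$ for a known $w\ge1$. The target
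probability of each $x$ is then at most $w2^{-n}$, which is the weight ratio
condition of \cite{PGL} for a uniform source. In Section 4 the distribution of
$x$ is unrestricted.

Throughout, $0<\epsilon,\delta\le1/2$, $\log$ has base two, and constants may
depend on $p$ and $d$. Algorithms have random access memory and may toss coins
of any efficiently computable bias.

\section{Can a learner survive rejection?}

We first give an online predictor that competes with all low-degree polynomials
on an arbitrary sequence of points in a small cube. Since the sequence is
arbitrary, the guarantee still applies after most of its points have been
rejected. We then turn the predictor into a learner on $\cX$.

\subsection{Predicting from Span Frequencies}
Fix integers $\ell\ge2$ and $t\ge1$, and set
$$k=32\ell^2t,\qquad D=k/2-4\ell t,\qquad N_j=\sum_{i\le j}\binom ki.$$
For $u\in\{0,1\}^k$, let $\phi(u)\in\F_p^{N_D}$ list the values at $u$ of all
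multilinear monomials of degree at most $D$. The constant monomial makes
$\phi(u)$ nonzero. Hoeffding's inequality gives
\begin{equation}\label{eq:dim}
N_D\le e^{-2(4\ell t)^2/k}\,2^k=e^{-t}2^k.
\end{equation}
Call a set $A\subseteq\{0,1\}^k$ \emph{independent} if the vectors $\phi(u)$,
$u\in A$, are linearly independent. When a low-degree polynomial nearly
separates two independent sets, their spans have a small intersection.

\begin{lemma}[Separation]
Let $A$ and $B$ each be independent, and let $P$ be a polynomial of degree at
most $R$. Put $b=|\{u\in A:P(u)\ne1\}|+|\{u\in B:P(u)\ne0\}|$. Then
$$\dim\big(\spn\phi(A)\cap\spn\phi(B)\big)\le b+\frac{2R}{\ell}\,(|A|+|B|).$$
\end{lemma}

\noindent Appendix 1 contains the proof.

The predictor receives points of $\{0,1\}^k$ one at a time and guesses each
label before seeing it. For each label $y$ it keeps layers
$I_y^1,I_y^2,\dots$, initially empty, with spans $U_y^i=\spn\phi(I_y^i)$. The
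\emph{span frequency} $f_y(u)$ is the largest $i\ge0$ such that $\phi(u)$ lies
in all of $U_y^1,\dots,U_y^i$.
\begin{enumerate}
\item At the start, draw $\theta$ uniformly from $\{0,\dots,\ell-1\}$.
\item On receiving $u$, predict $1$ if $f_1(u)>f_0(u)+\theta$, and $0$
otherwise.
\item On seeing the label $y$, add $u$ to the layer $I_y^{f_y(u)+1}$.
\end{enumerate}
Every layer stays independent, and the layers do not depend on $\theta$. If
$\phi$ listed all monomials, $f_y(u)$ would be the number of earlier
occurrences of $(u,y)$. The rule would then compare two frequency tables of
size $2^k$. Truncating the degree replaces $2^k$ by $N_D$.

\begin{lemma}[Online Prediction]
Fix any sequence of $T$ labeled points. If some polynomial of degree at most
$R$, where $R\ge1$, mislabels $b$ of them, then the expected number of mistakes
of the predictor is at most
$$b+\frac{3R}{\ell}\,T+\ell e^{-t}2^k.$$
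\end{lemma}

\begin{proof}
Let $U_0^j$ be the whole space $\F_p^{N_D}$ for $j\le0$, and define
$$\Psi=\sum_{i\ge1}\dim\big(U_1^i\cap U_0^{i-\theta}\big).$$
This quantity starts at zero and never decreases. Call a round a tie if
$f_1(u)=f_0(u)+\theta$. The frequencies do not depend on $\theta$, so the
expected number of ties is at most $T/\ell$. We check that every other mistake
increases $\Psi$.

If the label is $1$, then $f_1(u)<f_0(u)+\theta$. Put $i=f_1(u)+1$. Since
$i-\theta\le f_0(u)$, the vector $\phi(u)$ already lies in $U_0^{i-\theta}$. It
lies outside $U_1^i$ before the update and inside it afterwards, so the $i$th
term grows.

If the label is $0$, then $f_1(u)>f_0(u)+\theta$. Put
$i=f_0(u)+1+\theta\le f_1(u)$. Now $\phi(u)$ already lies in $U_1^i$ and is new
to $U_0^{i-\theta}$, so again the $i$th term grows.

It remains to bound the final value of $\Psi$. The terms with $i\le\theta$
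contribute at most $\ell N_D$ together. To each other term we apply Lemma 1
with $A=I_1^i$ and $B=I_0^{i-\theta}$. Each example is stored once and each
layer occurs in at most one term. Hence $\Psi\le\ell N_D+b+2RT/\ell$. Adding
the ties and using \eqref{eq:dim} proves the lemma. \qed
\end{proof}

\subsection{Agnostic Learning from a Rejection Oracle}
In Lemma 2 the noise $b$ has coefficient one. Moreover, if only a $1/w$
fraction of the cube appears in the sequence, increasing $t$ by $\ln w$
compensates. These two features give the following theorem.

\begin{theorem}
There is a constant $C$ for which the following holds with
$$K=(nw/\epsilon)^{C(r\log n/\epsilon)^2}.$$
Given a rejection oracle $\cO$ with acceptance rate at least $1/w$, an
algorithm running in time $K\log^2(1/\delta)$ outputs a circuit $h$, described
by at most $K$ bits, such that with probability at least $1-\delta$
$$error_{\cD_\cO}(h)\le\opt_{\cD_\cO}(r)+\epsilon.$$
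\end{theorem}

\begin{proof}
We may assume $r\le n$. Write $\opt=\opt_{\cD_\cO}(r)$, and let $P$ attain it.
Set
$$a=\lceil\log_pn\rceil,\quad R=ra(p-1),\quad
\ell=\lceil12R/\epsilon\rceil,\quad t=\lceil\ln(4\ell w/\epsilon)\rceil.$$
Then $k=32\ell^2t=O\big((r\log n/\epsilon)^2\log(nw/\epsilon)\big)$.

\smallskip\noindent\emph{The generator.}
Choose distinct $\beta_1,\dots,\beta_n\in\F_{p^a}$. For $u\in\{0,1\}^k$ let
$H_j(u)=\sum_{i=1}^ku_i\beta_j^{i-1}$. A seed $z$ consists of $n$ independent
uniformly random functions $z_j:\F_{p^a}\to\{0,1\}$. It defines the points
$$x_u=\big(z_1(H_1(u)),\dots,z_n(H_n(u))\big)\in\cX.$$
They have three properties.
\begin{enumerate}
\item[(i)] Each $x_u$ is uniform on $\cX$.
\item[(ii)] For fixed $z$, the map $u\mapsto P(x_u)$ has degree at most $R$.
Indeed, the $a$ coordinates of $H_j(u)$ over $\F_p$ are linear in $u$, and
every function $\F_p^a\to\F_p$ has degree at most $a(p-1)$.
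\item[(iii)] If $u\ne v$, then $H_j(u)=H_j(v)$ for fewer than $k$ indices $j$.
Each such $\beta_j$ is a root of the nonzero polynomial
$\sum_i(u_i-v_i)X^{i-1}$.
\end{enumerate}

\noindent\emph{An experiment.}
Draw $z$ and call $\cO(x_u)$ once for each $u$, obtaining $y_u$. Discard the
pairs $(u,y_u)$ with $y_u=\bot$, and feed the rest to the predictor in
lexicographic order. By (i), the expected length of the sequence is
$\alpha2^k$, and the expected number of its pairs with $P(x_u)\ne y_u$ is
$\alpha2^k\opt$. By (ii), Lemma 2 applies for each outcome of $z$ and the
answers. The number $M$ of mistakes therefore satisfies
\begin{equation}\label{eq:mist}
\frac{\E[M]}{\alpha2^k}\le\opt+\frac{3R}{\ell}+\ell we^{-t}
\le\opt+\frac\epsilon2.
\end{equation}

\noindent\emph{The hypothesis.}
Draw $\theta$ and a uniform $u\in\{0,1\}^k$. Draw all entries of the seed
except the $n$ entries $z_j(H_j(u))$. For $x\in\cX$, let $z[x]$ be the seed
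obtained by filling these entries with the bits of $x$. Under $z[x]$ we have
$x_u=x$. By (iii), every other $x_v$ depends on a fixed set of fewer than $k$
bits of $x$. For each $v<u$ and each setting of those bits, call $\cO$ on the
resulting point and store the answer. This takes at most $4^k$ calls.

On input $x$, the hypothesis $h$ looks up the stored answer that matches $x$
for each $v<u$. It runs the predictor on the accepted pairs and outputs the
prediction at $u$. This involves only table lookups and Gaussian elimination.
So $h$ can be written as a circuit in time $2^{O(k)}\poly(n)$, and it makes no
oracle calls.

Now let $x$ be uniform and independent of $h$, and let $y=\cO(x)$ be a fresh
answer. Given $u$, the seed $z[x]$ is uniform. Given $u$ and $z[x]$, the
answers that $h$ looks up and the answer $y$ come from distinct calls at the
points $x_v$, $v\le u$. They are thus distributed as in the experiment, and
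$$\alpha\,\E\big[error_{\cD_\cO}(h)\big]
=\Pr[y\ne\bot\text{ and }h(x)\ne y]=\E[M]/2^k.$$
By \eqref{eq:mist}, the expected error of $h$ is at most $\opt+\epsilon/2$.

\smallskip\noindent\emph{Confidence.}
The constant polynomials show that $\opt\le1/2$. By Markov's inequality, $h$
has error at most $\opt+3\epsilon/4$ with probability at least $\epsilon/4$.
Among $\lceil(4/\epsilon)\ln(3/\delta)\rceil$ independent candidates, one is
this good except with probability $\delta/3$. Query $\cO$ at
$O(w\epsilon^{-2}\log(1/(\epsilon\delta)))$ fresh uniform points. The accepted
answers are independent examples from $\cD_\cO$. By the Chernoff and Hoeffding
bounds, they estimate the errors of all candidates within $\epsilon/8$, except
with probability $2\delta/3$. We output the candidate with the smallest
estimate. The bounds on time and size hold when $C$ is large enough. \qed
\end{proof}

\noindent Taking $w=1$, and using Proposition 1 and Theorem 1 each with error
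$\epsilon/2$, answers the second question of the introduction.

\begin{corollary}
Under the uniform distribution and with membership queries, $\AC$ circuits of
size $S$ and depth $d$ are agnostically learnable in time
$\exp\big(O(\epsilon^{-2}\log^{2d+3}(nS/\epsilon))\big)$.
\end{corollary}

\section{Rejection Sampling for Arbitrary Distributions}

We now remove the queries and the assumption on the distribution. The bound in
Theorem 1 stays far below $2^n$ even when $w$ is nearly exponential in $n$. For
such $w$, a rejection oracle can be built from the frequencies in a sample.

\subsection{Learning from Random Examples}

\begin{theorem}
There is a constant $c>0$ such that polynomials of degree $r$ over $\F_p$ are
agnostically learnable from independent random examples, under every
distribution $\cD$ on $\cX\times\{0,1\}$, with savings
$$s=\left\lfloor\frac{c\,\epsilon^2n}{(r\log n)^2}\right\rfloor.$$
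The algorithm has no knowledge of $\cD$.
\end{theorem}

\noindent If $s<\log(n/\epsilon)$, the theorem allows time
$2^n\poly(n/\epsilon)$. It then suffices to draw $O(2^n/\epsilon^2)$ examples
and output the majority label at each point, which minimizes the empirical
error over all $2^{2^n}$ Boolean functions. From now on
$s\ge\log(n/\epsilon)$.

\subsubsection{Description of the Algorithm}
Set
$$\gamma=\epsilon/3,\qquad m=2^{n-s},\qquad
\tau=\lceil2(n+2)/\gamma^2\rceil,\qquad w=\tau2^s/\gamma.$$
\begin{enumerate}
\item Draw $m$ examples, and let $m(x,y)$ count the occurrences of $(x,y)$.
Call $x$ \emph{heavy} if $m(x,0)+m(x,1)>\tau$, and \emph{light} otherwise. Let
$m_L$ be the number of examples at light points.
\item Define a rejection oracle $\cO$. At a light $x$ it returns each label $y$
with probability $m(x,y)/\tau$, and $\bot$ with the remaining probability. At a
heavy $x$ it returns $\bot$.
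\item If $m_L\ge\gamma m$, run the algorithm of Theorem 1 on $\cO$ with ratio
$w$, accuracy $\gamma$ and $\delta=1/6$, obtaining $h_L$. Otherwise let
$h_L=0$.
\item Output the circuit $h$ that gives the majority label at heavy points and
equals $h_L$ elsewhere.
\end{enumerate}
The division into heavy and light points follows the analysis in \cite{PGL}.
There the light points have negligible mass. Here they may carry all of it, and
they are the ones we pass to the sampler.

\subsubsection{Correctness of the Algorithm}
We first compare $h$ on the sample with a fixed polynomial $P$ attaining
$\opt_\cD(r)$.

\begin{claim}
For every sample, with probability at least $5/6$, the circuit $h$ mislabels at
most $\gamma m$ more examples than $P$.
\end{claim}

\begin{proof}
At a heavy point, no value does better than the majority label. If
$m_L<\gamma m$, this already proves the claim. Otherwise the acceptance rate of
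$\cO$ is
$$\alpha=\frac{m_L}{\tau2^n}\ge\frac{\gamma}{\tau2^s}=\frac1w,$$
and $\cD_\cO$ is exactly the empirical distribution of the light examples. By
Theorem 1, with probability at least $5/6$, $h_L$ mislabels at most
$\gamma m_L$ more of them than $P$. \qed
\end{proof}

\subsubsection{From the Sample to the Distribution}
Since $n/\epsilon\le2^s$, we have $nw/\gamma=2^{O(s)}$. The bound $K$ in step 3
is therefore
$$K=2^{O(s(r\log n/\epsilon)^2)}=2^{O(cn)},$$
where the implied constants do not depend on $c$. Choose $c$ so small that
$K\le2^{n/8}$ and $s\le n/8$. As $1\le s\le cn$, a small $c$ also makes $n$
larger than any prescribed constant. We have
\begin{equation}\label{eq:room}
\gamma^2m\ge2^{n-3s}/9\ge2^{5n/8}/9.
\end{equation}
There are at most $m/\tau$ heavy points. Listing them with their labels takes
at most $(n+2)m/\tau\le\gamma^2m/2$ bits. By \eqref{eq:room}, this list and
$h_L$ together describe $h$ in at most $\gamma^2m$ bits.

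We finish with Occam's razor \cite{BEHW}. Apply Hoeffding's inequality to $P$
and to every function with such a description. Except with probability
$$2\big(2^{\gamma^2m+1}+1\big)e^{-2\gamma^2m}\le1/6,$$
all their empirical errors are within $\gamma$ of their true errors. Together
with the claim, this gives $error_\cD(h)\le\opt_\cD(r)+3\gamma$ with
probability at least $2/3$.

\subsubsection{Algorithm Complexity}
Steps 1 and 4 sort the sample and write out the circuit, in time
$(m+K)\poly(n/\epsilon)$. An oracle call is a search in the sorted sample, so
step 3 takes time $K\poly(n/\epsilon)$. Since $K\le m=2^{n-s}$, the proof of
Theorem 2 is complete. \qed

\subsection{Noiseless Labels}
When the labels come from a circuit, further rounds of rejection make the
savings independent of $\epsilon$. The proof is in Appendix 2.

\begin{theorem}
Let $r=\big((p-1)\lceil\log(8S)\rceil\big)^d$. For a constant $c>0$, $\AC$
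circuits of size $S$ and depth $d$ are PAC learnable from random examples,
under every distribution and for every $\epsilon$, with savings
$s=\lfloor cn/(r\log n)^2\rfloor$.
\end{theorem}

\noindent Theorem 2 with Proposition 1, and Theorem 3, now answer the first
question of the introduction.

\begin{corollary}
Polynomial-size $\AC$ circuits of depth $d$ are agnostically learnable from
random examples, under every distribution, in time
$$2^{\,n-\Omega(\epsilon^2n/\log^{2d+2}n)}\poly(n/\epsilon).$$
With noiseless labels, time
$2^{\,n-\Omega(n/\log^{2d+2}n)}\poly(n/\epsilon)$ suffices.
\end{corollary}

\section{Conclusion}
We have shown that $\AC$ can be learned with nearly linear savings in the
exponent, with no queries and no assumption on the distribution or the labels.
Rejection sampling reduces this problem to learning under a bounded shift of
the uniform distribution, and Theorem 1 solves that problem with only $\log w$
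in the exponent. The case of no shift improves the error of the
quasi-polynomial agnostic learner from $\polylog(n)\cdot\opt$ to
$\opt+1/\polylog(n)$.

Our algorithms for random examples still take exponential time.
Quasi-polynomial time should not be expected, since $\mathrm{AC}^0[2]$ contains
candidate weak pseudorandom functions with subexponential security
\cite{BCG}. We do not know whether time $2^{o(n)}$ is possible.

The dependence on $\epsilon$ is a second direction for future work. Corollary 1
is exponential in $1/\epsilon^2$, and the savings of Theorem 2 vanish once
$\epsilon$ falls below about $r\log n/\sqrt n$. Both limits come from the term
$2R/\ell$ in Lemma 1.

\section*{Appendix 1:}
\begin{proof}[Lemma 1]
We may assume $2R<\ell$, since otherwise the bound is trivial. In particular
$D+R\le k$.

Delete the $b$ mislabeled points, obtaining $A'\subseteq A$ and
$B'\subseteq B$. Each deletion lowers the dimension of the intersection by at
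most one. The sets $A'$ and $B'$ are disjoint, because $P=1$ on the first and
$P=0$ on the second. Let $Z=A'\cup B'$. Let $\rho_j$ be the dimension of the
space of functions on $Z$ given by polynomials of degree at most $j$. Then
$\rho_D$ is the rank of $\phi(Z)$, so
\begin{equation}\label{eq:int}
\dim\big(\spn\phi(A')\cap\spn\phi(B')\big)=|Z|-\rho_D.
\end{equation}
By independence, any function on $Z$ agrees on $A'$ with a polynomial $G_1$ of
degree at most $D$, and on $B'$ with another such polynomial $G_0$. It
therefore equals $PG_1+(1-P)G_0$ on $Z$. Hence
\begin{equation}\label{eq:full}
\rho_{D+R}=|Z|.
\end{equation}

Next we show that $\rho_j/N_j$ is nonincreasing in $j$. Order all monomials in
$u_1,\dots,u_k$ by degree and then lexicographically. Call a monomial standard
if, as a function on $Z$, it is not a linear combination of smaller monomials.
The standard monomials of degree at most $j$ form a basis of the space defining
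$\rho_j$. The order is preserved by multiplication, so every multiple of a
nonstandard monomial is nonstandard. Also $u_i^2=u_i$ on $Z$. The standard
monomials are thus multilinear and closed under taking divisors.

Let $\sigma_i$ be the number of standard monomials of degree $i$. Counting
pairs of standard monomials of degrees $i$ and $i+1$ in which one divides the
other gives $(i+1)\sigma_{i+1}\le(k-i)\sigma_i$. So $\sigma_i/\binom ki$ is
nonincreasing. Its average over $i\le j$ with weights $\binom ki$ is
$\rho_j/N_j$, which is therefore nonincreasing too. With \eqref{eq:full},
\begin{equation}\label{eq:ratio}
\rho_D\ge\frac{N_D}{N_{D+R}}\,|Z|.
\end{equation}

Finally we estimate this ratio. Put $g=4\ell t$, so that $k=8g\ell$,
$D=k/2-g$ and $\ell\le g$. For $k/2-2g<q\le k$,
$$\binom k{q-1}\Big/\binom kq=\frac{q}{k-q+1}
\ge\frac{k/2-2g}{k/2+2g}\ge1-\frac{8g}k=1-\frac1\ell.$$
For $D<j\le k$ and $0\le i<\ell$, it follows that
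$\binom k{j-i}\ge(1-i/\ell)\binom kj$. Summing over $i$ gives
$N_j\ge\frac\ell2\binom kj$, and so $N_{j-1}\ge(1-2/\ell)N_j$. Applying this
$R$ times,
$$N_D/N_{D+R}\ge(1-2/\ell)^R\ge1-2R/\ell.$$
By \eqref{eq:ratio}, the dimension in \eqref{eq:int} is at most $2R|Z|/\ell$.
Restoring the deleted points adds at most $b$. \qed
\end{proof}

\section*{Appendix 2:}
\begin{proof}[Theorem 3]
As in Section 4.1, we may assume $s\ge\log(n/\epsilon)$. We use the same
algorithm and the same formulas for $\gamma,m,\tau,w$, with the new value of
$s$. Only the case $m_L\ge\gamma m$ of step 3 changes. There we find $h_L$ by
boosting, with the weights of \cite{DW} and the potential used in \cite{KK}.

Let $\E_L$ denote the average over the light examples. We keep a list of
hypotheses, initially empty. At a sampled point $x$, let $\mu(x)$ be the number
of hypotheses in the list that are correct minus the number that are wrong. Put
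$W(x)=\min\{1,e^{-\mu(x)/2}\}$. We compute these values only when they are
needed. Each round has two steps.
\begin{enumerate}
\item Estimate $\E_L[W]$ within $\gamma/4$ by sampling. If the estimate is at
most $3\gamma/4$, stop and let $h_L$ be the majority vote of the list.
\item Otherwise, let $\cO'$ answer as $\cO$ does, but replace a label at $x$ by
$\bot$ with probability $1-W(x)$. Run the algorithm of Theorem 1 on $\cO'$ with
ratio $2w/\gamma$ and accuracy $1/8$, and append its output to the list.
\end{enumerate}
We give each step failure probability $\gamma/1000$, and abort if the list
grows beyond $50/\gamma$ hypotheses. With probability at least $5/6$ no step
fails, and we assume this below.

If the procedure stops in the first step, then $\E_L[W]\le\gamma$. Wherever the
majority errs we have $W=1$. So $h_L$ mislabels at most $\gamma m_L$ light
examples.

If it does not stop, then $\E_L[W]\ge\gamma/2$, and $\cO'$ has acceptance rate
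at least $\gamma/(2w)$. The distribution $\cD_{\cO'}$ weights the light
examples in proportion to $W$. Its labels come from the target circuit, so
$\opt_{\cD_{\cO'}}(r)\le1/8$ by Proposition 1. The new hypothesis thus has
weighted error at most $1/4$. Writing $\xi=1$ where it is correct and $\xi=-1$
elsewhere, we get $\E_L[\xi W]\ge\E_L[W]/2$.

Let $\Phi(\mu)=1-\mu/2$ for $\mu\le0$ and $\Phi(\mu)=e^{-\mu/2}$ for $\mu\ge0$.
As functions of $\mu$, we have $\Phi'=-W/2$ everywhere and
$0\le\Phi''\le W/4$ away from zero. On an interval of length one, $W$ changes
by a factor of at most $e^{1/2}$. Taylor's formula gives
$$\Phi(\mu+\xi)\le\Phi(\mu)-\xi W/2+e^{1/2}W/8.$$
Each appended hypothesis therefore lowers $\E_L[\Phi]$ by at least
$(1/4-e^{1/2}/8)\E_L[W]\ge\gamma/50$. This average starts at $1$ and stays
positive, so the procedure stops without aborting.

In each call of Theorem 1 the accuracy is constant, so
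$K=2^{O(s(r\log n)^2)}$. For small $c$ we again have $K\le2^{n/8}$ and
$s\le n/8$. An evaluation of $W$ runs $O(1/\gamma)$ circuits of size at most
$K$. All rounds together thus take time
$K^2\poly(n/\epsilon)\le2^{n-s}\poly(n/\epsilon)$.

The description of $h_L$ has $O(K/\gamma)=O(2^{n/4})$ bits. By
\eqref{eq:room}, the output $h$ is again described by at most $\gamma^2m$ bits.
It is correct at every heavy point, so its empirical error is at most $\gamma$.
The Occam bound of Section 4.1 gives $error_\cD(h)\le2\gamma\le\epsilon$, with
overall probability at least $2/3$. \qed
\end{proof}

\end{document}
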